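\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\textsf{Two-Moment Frank-Wolfe}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Projection-Free Online Submodular Maximization with Stochastic Gradient: The Exact Dimension-Free Ratio}
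\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online algorithms for monotone continuous DR-submodular maximization are usually measured against a $1-1/e$ fraction of the optimum. We show that this benchmark can be raised, and we determine exactly how far. Let $G$ bound the gradients, let $R$ bound the radius of the constraint set, and write the best total reward over $T$ rounds as $vGRT$. We propose \Alg, a projection-free algorithm with approximation ratio $1-(1-v^2)^{1/v^2}$ for $v\le 0.674\ldots$ and $1-(0.177\ldots)/v$ for larger $v$. This exceeds $1-1/e$ for every $v>0$. The algorithm has dimension-free $O(\sqrt T)$ regret at this ratio from one stochastic gradient per round. It needs neither smoothness nor knowledge of $v$. For every $v$, a larger ratio requires exponentially many queries. With $Q\le T^2$ linear optimizations in total the regret is $O(T/Q^{1/4})$, and we prove that this rate cannot be improved at any constant approximation ratio.
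\end{abstract}

\section{Introduction}

Recommendation, budget allocation and experiment design all ask for repeated decisions whose rewards have diminishing returns. Monotone continuous DR-submodular functions are a standard model for such rewards. In large problems, gradients can often only be sampled, and projecting onto the constraint set may cost much more than optimizing a linear function over it.

\citet{chen2018} handled both difficulties with \textsf{Meta-Frank-Wolfe}. For an adversarial sequence of $T$ smooth monotone DR-submodular functions, their Theorem~1 guarantees expected reward
\[
(1-1/e)\,\OPT-O(\sqrt T),
\]
where $\OPT$ is the total reward of the best fixed point. It uses $T^{3/2}$ stochastic gradients and $T^{3/2}$ linear optimizations per round. Later work has reduced these costs. The factor $1-1/e$ has remained, since no larger constant is attainable on all instances.

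However, a regret bound already depends on the scale of the instance, through a gradient bound $G$ and a radius $R$. It becomes informative once $T$ is large compared with $1/v^2$, where
\[
v=\frac{\OPT}{GRT}
\]
is the \emph{normalized optimum}. The usual hard instances approach $1-1/e$ only as $v\to0$. This leaves open what can be achieved at a given value of $v$.

\paragraph{Our contributions}
We show that the answer is
\begin{equation}\label{eq:rho}
\rho(v)=\begin{cases}1-(1-v^2)^{1/v^2},&0<v\le s_*,\\ 1-\psi(s_*)/v,&v>s_*,\end{cases}
\end{equation}
where $s_*\approx0.674$ maximizes $\psi(s)=s(1-s^2)^{1/s^2}$ and $\psi(s_*)\approx0.178$. For example, $\rho(1/2)\approx0.684$ and $\rho(s_*)\approx0.736$, whereas $1-1/e\approx0.632$.
\begin{itemize}
\item \Alg{} earns $\rho(v)\OPT-O(\sqrt T)$ with one stochastic gradient and $T$ linear optimizations per round (Theorem~\ref{thm:main}). For fixed $v$, the gain over a $(1-1/e)$-regret guarantee is linear in $T$. We use the assumptions of \citet{chen2018} without smoothness, and the ratio does not depend on the noise.
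\item For every $v>0$, the ratio $\rho(v)$ is optimal for algorithms that make subexponentially many queries (Theorem~\ref{thm:ratio}).
\item With $Q\le T^2$ linear optimizations in total, our error term is $O(T/Q^{1/4})$. We prove a matching lower bound on the $\alpha$-regret for every $\alpha\in(0,1]$. It holds for randomized algorithms and oblivious linear rewards (Theorem~\ref{thm:calls}).
\end{itemize}

\section{Related Work}

Projection-free online learning began with \citet{hazan2012}. For monotone DR-submodular rewards, \citet{zhang2019} obtained $(1-1/e)$-regret $O(T^{4/5})$ from one gradient per round. \citet{zhang2022} reached $O(\sqrt T)$ with projections. Their boosting method samples the gradient on the segment from the origin to the current point, a continuous form of the non-oblivious search of \citet{filmus2014}. \citet{liao2023} combined boosting with the approximate projections of \citet{garber2022} and obtained $O(T^{3/4})$ from $O(T)$ linear optimizations. Using the linearization framework of \citet{pedramfar2024}, \citet{lu2025} obtained $O(T/Q^{1/4})$ from $Q$ linear optimizations. In our setting all these results have ratio $1-1/e$. We take blocking, approximate projection and the reduction to linear rewards from this line of work.

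Larger ratios are known under additional structure. Curvature $c<1$ gives $1-c/e$, for set functions \citep{sviridenko2017} and for online continuous problems \citep{pedramfar2026}. We allow curvature one, where that bound gives no gain. The offline measured continuous greedy algorithm of \citet{feldman2011} attains $1-(1-d)^{1/d}$ on packing polytopes of density $d$; see also \citet{filmus2024}. Our query path is modeled on its trajectory. We assume no density, and instead learn a separate scale for each coordinate. The inequality that uses this scale is a version of the two-moment bound of \citet{scarf1958}. Our hardness proof for the ratio follows the hidden-set method of \citet{nemhauser1978} and \citet{vondrak2013}.

For convex losses, \citet{aggarwal2026}, \citet{sinha2026} and \citet{weibel2026} recently proved $\Omega(T^{3/4})$ lower bounds with one linear optimization per round. The first and third papers also treat larger budgets. These results concern ordinary regret and do not imply a bound on $\alpha$-regret for $\alpha<1$. We borrow the feasibility argument of \citet{aggarwal2026}, and like \citet{sinha2026} we use a chain of vertices that the oracle uncovers one at a time.

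\section{Preliminaries}

Let $\X=\prod_{j=1}^n[0,b_j]$. Norms are Euclidean. Inequalities between vectors, the maximum $\vee$ and the positive part $(\cdot)_+$ act coordinatewise. A continuously differentiable $f:\X\to\reals_+$ is \emph{monotone DR-submodular} if $\nabla f(\bx)\ge\nabla f(\by)\ge0$ whenever $\bx\le\by$. Such a function is concave along nonnegative directions, so
\begin{equation}\label{eq:dr}
f(\by)\le f(\by\vee\bw)\le f(\bw)+\ip{\nabla f(\bw)}{(\by-\bw)_+}\qquad(\by,\bw\in\X).
\end{equation}

An adversary fixes such functions $f_1,\dots,f_T$ in advance. In round $t$ the player chooses $\bx_t\in\K$. As in \citet{chen2018}, the player then sees $f_t(\bx_t)$ and may query a stochastic gradient oracle $\tilde\nabla f_t$ on $\X$. Let $\OPT=\max_{\bx\in\K}\sum_tf_t(\bx)$. The \emph{$\alpha$-regret} is $\alpha\OPT-\sum_tf_t(\bx_t)$. A \emph{linear optimization} returns a maximizer of a given linear function over $\K$. The player knows a point of $\K$ and the positive bounds $R$ and $G\le\Gamma$ below.

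\begin{assumption}\label{as:set}
The set $\K\subseteq\X$ is convex and compact, and $\|\bx\|\le R$ on $\K$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_t:\X\to\reals_+$ is monotone DR-submodular, and $\|\nabla f_t(0)\|\le G$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past and the query $\bx$, we have $\E\tilde\nabla f_t(\bx)=\nabla f_t(\bx)$ and $\E\|\tilde\nabla f_t(\bx)\|^2\le\Gamma^2$.
\end{assumption}

The quantity $\max_t\|\nabla f_t(0)\|$ also appears in the bound of \citet{chen2018}. Since $0\le\nabla f_t(\bx)\le\nabla f_t(0)$, their variance bound $\sigma^2$ gives Assumption~\ref{as:noise} with $\Gamma^2=G^2+\sigma^2$.

We need a few scalar functions. For $p<1$ let
\[
\Lambda(p)=\int_0^1\frac{dz}{1-pz},\qquad \zeta(p)=2p\Lambda'(p).
\]
The function $\Lambda$ is increasing and convex. For $p\in(0,1)$ we have $e^{-\Lambda(p)}=(1-p)^{1/p}$ and
\[
\zeta(p)=\sum_{m\ge1}\frac{2m}{m+1}p^m\le\frac{2p}{1-p}.
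\]
Writing $p=s^2$, we get
\begin{equation}\label{eq:psi}
\psi(s)=se^{-\Lambda(p)},\qquad \psi'(s)=e^{-\Lambda(p)}(1-\zeta(p)).
\end{equation}
On $[0,1)$ the function $\zeta$ increases from $0$, and $\zeta(1/2)=4-4\ln2>1$. Hence $s_*$ is the unique positive solution of $\zeta(s^2)=1$, and $s_*^2<1/2$. On $(0,s_*]$ the derivative $\psi'$ decreases from $1/e$ to $0$. For $s$ in this interval put
\[
a(s)=1-\psi'(s),\qquad c(s)=\psi(s)-s\psi'(s)=se^{-\Lambda(p)}\zeta(p).
\]
Then $1-1/e\le a(s)\le1$, $c(s)>0$, and
\begin{equation}\label{eq:tangent}
a(s)v-c(s)=v\rho(v)\qquad\text{for } s=\min\{v,s_*\}.
\end{equation}
The ratio $\rho$ is strictly increasing, with limit $\rho(0):=1-1/e$.

\section{Main Results}

\subsection{Adversarial Online Setting}

The usual route to $1-1/e$ replaces $(\by-\bw)_+$ by $\by$ in \eqref{eq:dr}. To see what this loses, imagine that the comparator's coordinate $y_j$ is random, with mean $x_j$ and second moment $r_j^2$. Unless $r_j$ is much larger than $x_j$, the variable $y_j$ is often positive, and subtracting $w_j$ saves a definite amount. The constraint $\|\by\|\le R$ limits how large the $r_j$ can be together. Our algorithm therefore learns a vector $\br$ along with $\bx$, and uses both to decide where to query the gradient.

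\paragraph{The probe}
The inputs are a function $f$, a point $\bx\in\X$, a vector $\br\ge0$ and a number $s\in(0,s_*]$. For $w\ge0$ define
\[
\bar\theta=\min\{1/2,\,3s^2\},\qquad \theta_j(w)=\min\{sw/r_j,\ \bar\theta\},
\]
with $0/0=0$ and $w/0=\infty$ for $w>0$. The path $\bgam(z)$, $z\ge0$, starts at $\bgam(0)=\bx$. Its $j$th coordinate follows
\begin{equation}\label{eq:path}
-\dot\gamma_j=(1-2\theta_j(\gamma_j))\,x_j+s\,\theta_j(\gamma_j)\,r_j
\end{equation}
until the time $\tau_j\in[0,\infty]$ at which it reaches zero, and then stays there. The right side is piecewise affine in $\gamma_j$, so the path has a closed form.

Let $z_s=-\ln\psi'(s)\in(0,\infty]$. Draw $Z$ with density $e^{-z}/a(s)$ on $[0,z_s)$ and make the single query $\bg=\tilde\nabla f(\bgam(Z))$. Then $\textsc{Probe}(f,\bx,\br,s)$ returns the vectors $\bH,\bJ$ with
\[
H_j=\bigl(1-2\theta_j(\gamma_j(Z))\bigr)g_j,\qquad J_j=s\,\theta_j(\gamma_j(Z))\,g_j .
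\]

Algorithm~\ref{alg:main} uses $\bH$ to update $\bx$ and $\bJ$ to update $\br$. It keeps one vector $\br$ for each dyadic range of $s$. The map $\Pi(\bw)=\bw_+\min\{1,R/\|\bw_+\|\}$ only clips and rescales, and does not involve $\K$.

\begin{algorithm}[htb]
\caption{\Alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, block length $B\in\{1,\dots,T\}$, bounds $G,\Gamma,R$, point $\bx^{(0)}\in\K$
\STATE $N\gets\lfloor T/B\rfloor$, \ $\eta\gets R/(\Gamma\sqrt N)$, \ $\bd\gets0$, \ $\br^{(k)}\gets0$ for $0\le k\le\log_2(2\sqrt N)$
\FOR{$i=1,\dots,N$}
\STATE $\bx^{(i)}\gets$ result of $N$ Frank-Wolfe steps for $\min_{\bx\in\K}\frac12\|\bx-\bd\|^2$, started at $\bx^{(i-1)}$
\STATE Play $\bx^{(i)}$ in the next $B$ rounds. In a uniformly random round $t_i$ among them, run lines \ref{ln:s}--\ref{ln:up}
\STATE $s_i\gets$ minimizer of $\bigl(f_{t_i}(\bx^{(i)})+c(s)GR\bigr)/a(s)$ over $s\in[1/(2\sqrt N),s_*]$ \label{ln:s}
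\STATE $k\gets\lfloor\log_2(1/s_i)\rfloor$, \ $(\bH_i,\bJ_i)\gets\textsc{Probe}(f_{t_i},\bx^{(i)},\br^{(k)},s_i)$
\STATE $\bd\gets\bd+\eta\bH_i$, \ $\br^{(k)}\gets\Pi(\br^{(k)}+4^k\eta\bJ_i)$ \label{ln:up}
\ENDFOR
\STATE Play $\bx^{(N)}$ in any remaining rounds
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:s} is a monotone scalar search, because the derivative of its objective has the sign of $GR(s-\psi(s))-f_{t_i}(\bx^{(i)})$. Every query lies coordinatewise between $0$ and the played point. It is therefore feasible when $\K$ is down-closed, although we do not require this.

\begin{theorem}[Proof in Appendices~\ref{app:lin} and~\ref{app:main}]\label{thm:main}
Under Assumptions~\ref{as:set}--\ref{as:noise}, Algorithm~\ref{alg:main} uses $N$ stochastic gradients and $N^2$ linear optimizations in total. With $v=\OPT/(GRT)$, it satisfies
\[
\E\sum_{t=1}^Tf_t(\bx_t)\ \ge\ \rho(v)\,\OPT-\frac{12\,\Gamma RT}{\sqrt N}.
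\]
\end{theorem}

For $B=1$ the error is $12\Gamma R\sqrt T$. The totals are then $T$ gradients and $T^2$ linear optimizations, against $T^{5/2}$ of each for \textsf{Meta-Frank-Wolfe}. For $B=\lceil\sqrt T\rceil$ the error is $O(\Gamma RT^{3/4})$ with at most $T$ linear optimizations. This is the rate of \citet{liao2023} at a larger ratio.

\subsection{Lower Bounds}

The ratio in Theorem~\ref{thm:main} is exact, even when one smooth function is repeated and its gradients are noiseless.

\begin{theorem}[Proof in Appendix~\ref{app:ratio}]\label{thm:ratio}
For all $v>0$ and $\varepsilon\in(0,1)$ there is $\beta>0$ such that the following holds for infinitely many $n$. Consider a randomized algorithm that knows $\K$ and may query exact values and gradients anywhere in $\X=[0,1]^n$. Suppose its rounds and queries number at most $e^{\beta n}$ together. Then its expected reward is at most $(\rho(v)+\varepsilon)\OPT$ on some instance that satisfies Assumptions~\ref{as:set} and~\ref{as:f} and has normalized optimum $v$. In this instance $f_1=\dots=f_T$ is $L$-smooth, with $LR/G$ bounded independently of $n$.
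\end{theorem}

Thus $\rho$ is the best ratio that depends on $v$ alone. Further promises, such as small curvature, can of course permit more.

For the error term we use the oracle model of \citet{aggarwal2026}, adapted to down-closed sets. An \emph{oracle algorithm} is told $n,T,G,R$ and that $\K$ is a down-closed polytope. It learns about $\K$ only through linear optimizations, and it sees all of $f_t$ after playing $\bx_t$. Its plays must be feasible almost surely for every such instance and every valid oracle.

\begin{theorem}[Proof in Appendix~\ref{app:calls}]\label{thm:calls}
For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that the following holds for all $T,Q\ge1$. Every randomized oracle algorithm that makes at most $Q$ linear optimizations has expected $\alpha$-regret at least
\[
c_\alpha\,GR\,\max\bigl\{\sqrt T,\ T/Q^{1/4}\bigr\}
\]
on some instance, in some dimension, with fixed nonnegative linear rewards.
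\end{theorem}

Take $\alpha=1-1/e$ and $Q=N^2$. For $\Gamma=O(G)$, the error term of Theorem~\ref{thm:main} is then optimal up to a constant, in the worst case over instances and dimensions. We give no new upper bound for the convex half of the theorem of \citet{chen2018}. However, Theorem~\ref{thm:calls} with $\alpha=1$ and negated rewards shows that dimension-free $O(\sqrt T)$ regret needs $\Omega(T^2)$ linear optimizations there too, however smooth the losses are.

\subsection{Lifting to Set Functions}

Suppose line~\ref{ln:s} is replaced by a fixed $s\in(0,s_*]$. The algorithm then uses no function values, and inequality~\eqref{eq:line} in Appendix~\ref{app:main} still holds for this $s$. Since $a(s)-c(s)/s=\rho(s)$, the ratio is at least $\rho(s)$ whenever $v\ge s$.

This variant fits the lifting method of \citet{chen2018}. Let $f_t$ be nonnegative monotone submodular set functions with $\sum_j(f_t(\{j\})-f_t(\emptyset))^2\le G^2$. Let $\K$ be the base polytope of a matroid of rank $\ell$, so that $R=\sqrt\ell$. The marginal values at one random set form an unbiased gradient of the multilinear extension, with norm at most $G$. Randomized pipage rounding does not inspect $f_t$ and loses nothing in expectation \citep{calinescu2011}. Hence, if $\OPT\ge sG\sqrt\ell\,T$, then $n+1$ evaluations per round give expected reward at least $\rho(s)\OPT-12G\sqrt{\ell T}$.

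\appendix

\section{Two-Moment Linearization}\label{app:lin}

For $C\ge1$, $y\ge0$ and $r\in\reals$, define
\begin{equation}\label{eq:h}
h_C(y,r)=\max_{0\le\lambda\le C}(2\lambda y-\lambda^2r)=\begin{cases}y^2/r,&Cr>y,\\ 2Cy-C^2r,&Cr\le y.\end{cases}
\end{equation}
This truncation of $y^2/r$ is nonnegative. It is nonincreasing and $C^2$-Lipschitz in $r$, and $r\,h_C(y,r)\le y^2$ for $r\ge0$. We apply it to vectors coordinatewise.

The first lemma bounds the cost of a coordinate that reaches zero before time $z_s$.

\begin{lemma}\label{lem:time}
The path \eqref{eq:path} satisfies $x_j\bigl(e^{-\tau_j}-\psi'(s)\bigr)_+\le c(s)\,r_j$ for every $j$.
\end{lemma}

\begin{proof}
Drop the index $j$, and write $p=s^2$ and $\zeta=\zeta(p)\in(0,1]$. The claim is trivial if $x=0$. Suppose $x,r>0$ and put $\xi=sx/r$. Substituting $\gamma=rw/s$ in \eqref{eq:path} shows that the hitting time is
\begin{equation}\label{eq:tau}
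\tau(\xi)=\int_0^\xi\frac{dw}{\xi-\min\{w,\bar\theta\}(2\xi-p)}
=\int_0^1\frac{dz}{1-\min\{\xi z,\bar\theta\}(2-p/\xi)} .
\end{equation}
By \eqref{eq:psi} and the formula for $c(s)$, it suffices to prove
\begin{equation}\label{eq:goal}
e^{\Lambda(p)-\tau(\xi)}\le1-\zeta+\zeta p/\xi .
\end{equation}

Let $I=(0,\bar\theta]$ if $\bar\theta<1/2$, and $I=(0,\infty)$ if $\bar\theta=1/2$. We claim that $\tau$ is convex on $I$. For $\xi\le\bar\theta$ we have $\tau(\xi)=\Lambda(2\xi-p)$, which is convex. For $\xi\ge\bar\theta=1/2$ we have
\[
\tau(\xi)=\int_0^{1/2}\frac{dw}{(1-2w)\xi+wp}+\frac{2\xi-1}{p},
\]
which is also convex. Leibniz's rule, applied to the first integral in \eqref{eq:tau}, shows that $\tau$ is continuously differentiable. This proves the claim.

Since $p<\bar\theta$, we have $\tau(p)=\Lambda(p)$ and $\tau'(p)=\zeta/p$. Hence for $\xi\in I$,
\begin{equation}\label{eq:chain}
e^{\Lambda(p)-\tau(\xi)}\le\bigl(e^{1-\xi/p}\bigr)^\zeta\le(p/\xi)^\zeta\le1-\zeta+\zeta p/\xi .
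\end{equation}
The three steps use the tangent to $\tau$ at $p$, the inequality $e^{u-1}\ge u$, and the concavity of $u\mapsto u^\zeta$.

If $\xi\notin I$, then $\xi>\bar\theta=3p$ and $p<1/6$, so $\zeta\le2p/(1-p)<1/2$. The second integral in \eqref{eq:tau} is nondecreasing for $\xi\ge p/2$. The first step of \eqref{eq:chain}, taken at $3p$, therefore gives
\[
e^{\Lambda(p)-\tau(\xi)}\le e^{-2\zeta}\le\frac1{1+2\zeta}\le1-\zeta .
\]
This completes the proof of \eqref{eq:goal}.

Finally, if $r=0<x$, the hitting time is $1/(1-2\bar\theta)\in(0,\infty]$. By monotone convergence this equals $\lim_{\xi\to\infty}\tau(\xi)$. Letting $\xi\to\infty$ in \eqref{eq:goal} gives $e^{-\tau}\le\psi'(s)$, as required.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $f:\X\to\reals_+$ be monotone DR-submodular, and let $(\bH,\bJ)=\textsc{Probe}(f,\bx,\br,s)$ with an unbiased oracle. For all $\by\in\X$ and $C\ge1/s$,
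\[
f(\by)\le\frac{f(\bx)+c(s)\ip{\nabla f(0)}{\br}}{a(s)}+\E\ip{\bH}{\by-\bx}+\E\ip{\bJ}{h_C(\by,\br)-\br}.
\]
\end{lemma}

\begin{proof}
Fix $z$ and abbreviate $\theta_j=\theta_j(\gamma_j(z))$ and $h_j=h_C(y_j,r_j)$. We have
\[
(y_j-\gamma_j)_+\le(1-2\theta_j)y_j+s\theta_jh_j .
\]
Indeed, the right side is nonnegative because $\theta_j\le1/2$. Taking $\lambda=1/s$ in \eqref{eq:h} shows that it is also at least $y_j-\theta_jr_j/s\ge y_j-\gamma_j$.

Before time $\tau_j$ equation \eqref{eq:path} holds, and afterwards $\theta_j=\dot\gamma_j=0$. So for almost every $z$ the right side equals
\[
(1-2\theta_j)(y_j-x_j)+s\theta_j(h_j-r_j)-\dot\gamma_j+x_j\one[z>\tau_j].
\]
Apply \eqref{eq:dr} at $\bw=\bgam(z)$, and use $0\le\nabla f(\bgam(z))\le\nabla f(0)$. With $\phi(z)=f(\bgam(z))$, we obtain
\[
f(\by)\le\phi(z)-\phi'(z)+\sum_j\partial_jf(0)\,x_j\one[z>\tau_j]
+\E\bigl[\ip{\bH}{\by-\bx}+\ip{\bJ}{h_C(\by,\br)-\br}\,\big|\,Z=z\bigr].
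\]
Now integrate against the density $e^{-z}/a(s)$ on $[0,z_s)$. The function $\phi$ is Lipschitz, bounded and nonnegative, so
\[
\int_0^{z_s}e^{-z}(\phi-\phi')\,dz=\bigl[-e^{-z}\phi(z)\bigr]_0^{z_s}\le f(\bx).
\]
Also $\int_0^{z_s}e^{-z}\one[z>\tau_j]\,dz=(e^{-\tau_j}-\psi'(s))_+$, and Lemma~\ref{lem:time} finishes the proof.
\end{proof}

The last term in Lemma~\ref{lem:lin} is nonlinear in the comparator, so a standard regret bound does not cover it. Gradient ascent on a ball nevertheless controls it, through a different potential.

\begin{lemma}\label{lem:r}
Let $\mu>0$, $\br_1=0$ and $\br_{i+1}=\Pi(\br_i+\mu\bJ_i)$ for an arbitrary finite sequence $\bJ_i\in\reals^n$. For all $C\ge1$ and all $\by\ge0$ with $\|\by\|\le R$,
\[
\sum_i\ip{\bJ_i}{h_C(\by,\br_i)-\br_i}\le\frac{R^2(1+\ln C)}{\mu}+\mu C^2\sum_i\|\bJ_i\|^2 .
\]
\end{lemma}

\begin{proof}
Define $V(\br)=\sum_j\int_0^{r_j}(h_C(y_j,w)-w)\,dw$ on $\reals^n$. Its gradient $h_C(\by,\br)-\br$ is $2C^2$-Lipschitz, so
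\[
V(\br_i+\mu\bJ_i)\ge V(\br_i)+\mu\ip{\bJ_i}{h_C(\by,\br_i)-\br_i}-\mu^2C^2\|\bJ_i\|^2 .
\]
Neither step of $\Pi$ decreases $V$. For the clipping step, the integrand is positive when $w<0$. For the rescaling step, every $\br\ge0$ with $\|\br\|\ge R$ satisfies
\[
\ip{\nabla V(\br)}{\br}\le\|\by\|^2-\|\br\|^2\le0 .
\]
The $j$th integrand is decreasing and vanishes at $w=y_j$. Hence, by \eqref{eq:h},
\[
\max V=V(\by)=\sum_jy_j^2\bigl(\tfrac32+\ln C-\tfrac12\bigr)\le R^2(1+\ln C).
\]
Summing over $i$ and using $V(0)=0$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\by\in\K$ attain $\OPT$. In block $i$, let $\bg_i$ be the sampled gradient, $k_i$ the value of $k$, and $\br_i$ the vector passed to the probe. Put $C_k=2^{k+1}$, so that $C_{k_i}\ge1/s_i$. Define
\[
S_1=\sum_{i=1}^N\ip{\bH_i}{\by-\bx^{(i)}},\qquad
S_2=\sum_{i=1}^N\ip{\bJ_i}{h_{C_{k_i}}(\by,\br_i)-\br_i}.
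\]

\paragraph{The first sum}
Let $\bd_i=\eta\sum_{l<i}\bH_l$, and let $\hat\bx_i$ be its Euclidean projection onto $\K$. The function $\Phi(\bd)=\max_{\bx\in\K}\{\ip{\bd}{\bx}-\|\bx\|^2/2\}$ is $1$-smooth, with $\nabla\Phi(\bd_i)=\hat\bx_i$ and $\Phi(0)\le0$. Therefore
\[
\ip{\bd_{N+1}}{\by}-\frac{R^2}2\le\Phi(\bd_{N+1})\le\sum_i\Bigl(\eta\ip{\bH_i}{\hat\bx_i}+\frac{\eta^2}2\|\bH_i\|^2\Bigr).
\]
For a $1$-smooth convex function on a set of diameter $D$, $N$ Frank-Wolfe steps with step sizes $2/(m+2)$, $m=0,1,\dots$, leave an optimality gap of at most $2D^2/(N+2)$ \citep[Theorem~1]{jaggi2013}. Here $D^2\le2R^2$, because $\K$ lies in the nonnegative orthant. Strong convexity then gives $\|\bx^{(i)}-\hat\bx_i\|\le R\sqrt{8/N}$. Since $\|\bH_i\|\le\|\bg_i\|$,
\[
S_1\le\frac{R^2}{2\eta}+\frac\eta2\sum_i\|\bg_i\|^2+R\sqrt{8/N}\sum_i\|\bg_i\| .
\]

\paragraph{The second sum}
If $k_i=k$, then $s_i\le2^{-k}$ and $\bar\theta\le\min\{1/2,3\cdot4^{-k}\}\le2^{-k}$. Thus $\|\bJ_i\|\le4^{-k}\|\bg_i\|$. Apply Lemma~\ref{lem:r} to the blocks with $k_i=k$, taking $\mu=4^k\eta$ and $C=C_k$. Summing over $k$ gives
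\[
S_2\le\frac{R^2}\eta\sum_{k\ge0}\frac{k+2}{4^k}+4\eta\sum_i\|\bg_i\|^2
=\frac{28R^2}{9\eta}+4\eta\sum_i\|\bg_i\|^2 .
\]
By Assumption~\ref{as:noise} and the choice of $\eta$,
\begin{equation}\label{eq:sums}
\E[S_1+S_2]\le\bigl(1+\sqrt8+\tfrac{28}9+4\bigr)\Gamma R\sqrt N\le11\,\Gamma R\sqrt N .
\end{equation}

\paragraph{The reward}
Fix $s\in[1/(2\sqrt N),s_*]$. Condition on the earlier blocks and on $t_i$, and apply Lemma~\ref{lem:lin} with parameter $s_i$. We have $\ip{\nabla f_{t_i}(0)}{\br_i}\le GR$. By line~\ref{ln:s}, the fraction in that lemma is therefore at most $(f_{t_i}(\bx^{(i)})+c(s)GR)/a(s)$. Summing over $i$, and using \eqref{eq:sums} and $a(s)\le1$, gives
\[
\E\sum_{i=1}^N\bigl[a(s)f_{t_i}(\by)-f_{t_i}(\bx^{(i)})\bigr]\le c(s)GRN+11\,\Gamma R\sqrt N .
\]
The round $t_i$ is uniform in its block and independent of $\bx^{(i)}$. So $B$ times the left side is the corresponding expected sum over the first $NB$ rounds. Fewer than $B\le T/N$ rounds remain, and each contributes at most $f_t(\by)-f_t(0)\le GR$. Hence
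\begin{equation}\label{eq:line}
\E\sum_{t=1}^Tf_t(\bx_t)\ge a(s)\OPT-c(s)GRT-\frac{12\,\Gamma RT}{\sqrt N}.
\end{equation}
If $v\ge1/(2\sqrt N)$, choose $s=\min\{v,s_*\}$ and use \eqref{eq:tangent}. Otherwise the bound in the theorem is negative, and it holds because rewards are nonnegative. \qed

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

Choose $0<s\le\min\{v,s_*\}$ such that $p=s^2$ is rational and $1-\psi(s)/v\le\rho(v)+\varepsilon/3$. Put $m=1/p>2$ and $\delta=\varepsilon/3$. For $n$ with $pn$ an integer, let
\[
\K=\Bigl\{\bx\in[0,1]^n:\sum_jx_j\le pn\Bigr\},\qquad R=\sqrt{pn}.
\]
For a set $S$ of $pn$ coordinates, define
\[
U=\frac1{pn}\sum_{j\in S}x_j-(1-p)\delta,\qquad
W=\frac1{(1-p)n}\sum_{j\notin S}x_j+p\delta .
\]
Then $\bar x=pU+(1-p)W$ is the mean of all coordinates. Set
\[
F_S(\bx)=\begin{cases}1-(1-\bar x)^m,&U\le W,\\ 1-(1-U)(1-W)^{m-1},&U\ge W.\end{cases}
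\]

We first check that $F_S$ is admissible. In the second region $0<W\le U<1$, so $0\le F_S\le1$ everywhere. The gradients of the two formulas with respect to $(U,W)$ are
\[
(1-\bar x)^{m-1}\,(1,\ m-1)\qquad\text{and}\qquad(1-W)^{m-2}\,\bigl(1-W,\ (m-1)(1-U)\bigr).
\]
They are nonnegative. The values and the gradients agree where $U=W$, so $F_S$ is continuously differentiable. In each region all second partial derivatives in $(U,W)$ lie in $[-m^2,0]$; in the second region this uses $m>2$ and $1-U\le1-W$. Any segment splits into at most two pieces, each contained in one region. It follows that $F_S$ is monotone DR-submodular. It is also $(2m^2/R^2)$-smooth, because $\bx\mapsto(U,W)$ is $(1/R)$-Lipschitz.

At the origin $U<W$, so $\|\nabla F_S(0)\|=m/\sqrt n=:G$ and $GR=1/s$. Evaluating at $\one_S$ gives $1-\delta\le\max_\K F_S\le1$. Let $b=v/s-\max_\K F_S$, which is nonnegative and independent of $S$. Take $f_t=b+F_S$ for all $t$. This instance has normalized optimum exactly $v$, and $LR/G=2/s^3$.

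Now draw $S$ uniformly. Fix the algorithm's random seed and run it on the function $b+1-(1-\bar x)^m$. The points played or queried in this run do not depend on $S$. At any fixed point, $U\ge W$ holds exactly when the mean over $S$ is at least $\bar x+(1-p)\delta$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-pn\delta^2/2}$.

Take $\beta=p\delta^2/4$ and $n$ large. With probability at least $1-\varepsilon/3$, all points of the run satisfy $U<W$. The run on $b+F_S$ is then identical. Since $\bar x\le p$ on $\K$, each round earns at most
\[
b+1-(1-p)^m\le\frac{v-\psi(s)}s+\delta\le\Bigl(\rho(v)+\frac{2\varepsilon}3\Bigr)\frac vs .
\]
On the remaining event, each round earns at most $v/s=\OPT/T$. Averaging over the seed and $S$ shows that some $S$ has the required property. \qed

\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

By scaling, it suffices to treat convenient values of $G$ and $R$. We take $\X=[0,R]^n$.

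For the $\sqrt T$ term, let $\K$ be the product of $T$ copies of $\{\bx\in\reals_+^{\lceil2/\alpha\rceil}:\sum_jx_j\le1\}$. Let $f_t$ be a uniformly random coordinate of the $t$th copy. Then $G=1$, $R=\sqrt T$ and $\OPT=T$, while any algorithm earns at most $\alpha T/2$ in expectation. The $\alpha$-regret is at least $\frac\alpha2GR\sqrt T$. It remains to prove the $T/Q^{1/4}$ term.

\paragraph{The instance}
Put $\nu=\alpha/32$, $m=\lceil2\sqrt{Q/\nu}\rceil$ and $M=m^2$. Split $n=mq$ coordinates into $m$ groups of size $q$. We let $q\to\infty$ with the other parameters fixed. A random set $S$ contains each coordinate independently with probability $\nu$.

There are $M$ \emph{steps}, with $m$ consecutive steps assigned to each group. At the first step $j$ of a group, $A_j$ is the part of $S$ in that group. At every step, $D_j$ contains each element of $A_j$ independently with probability $1/(2m)$. Within a group, $A_{j+1}=A_j\setminus D_j$. The rewards are
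\[
f_t(\bx)=\ip{\one_{A_{j(t)}}}{\bx},\qquad j(t)=\lceil tM/T\rceil .
\]

For $j\le M$, let $\bw_j$ equal $\one_{S\setminus A_j}+2m\one_{D_j}$ on the group of step $j$ and all earlier groups. On later groups let its entries be $\nu$. Put $\bw_{M+1}=\one_S$ and
\[
\bu_j=\bw_j+\nu\,\frac{M+1-j}{M}\,\one\qquad(1\le j\le M+1).
\]
The set $\K$ is the down-closed convex hull, within $\reals_+^n$, of the ordered list
\[
0,\ \sqrt q\,\mathbf e_1,\dots,\sqrt q\,\mathbf e_n,\ \bu_1,\dots,\bu_{M+1}.
\]
On a query $\bc$, the oracle \emph{selects} the first element of the list that maximizes $\ip{\bc_+}{\cdot}$. It returns this element after setting to zero the coordinates where $\bc$ is not positive. This is a valid linear optimization over $\K$.

Let $\F_j$ be generated by $A_1,D_1,\dots,A_j,D_j$. For $j\le M$, the vector $\bw_j$ is $\F_j$-measurable, and $\E[\bw_j\mid\F_{j-1},A_j]=\E[\one_S\mid\F_{j-1},A_j]$. Consequently
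\begin{equation}\label{eq:mart}
\E[\bw_l\mid\F_j]=\E[\one_S\mid\F_j]\quad(l>j),\qquad
\E\ip{\one_{A_j}}{\bw_l}=\E|A_j|\quad(l\ge j).
\end{equation}
Also $\nu/2<\E|A_j|/q\le\nu$. Let $\mathcal G$ be the event that, for all $j\le M$ and $l\ge j$,
\[
\nu q/2\le|A_j|\le2\nu q,\qquad|D_j|\le\nu q/m,\qquad\ip{\one_{A_j}}{\bw_l}\le2\nu q .
\]
Each quantity is a sum of $q$ bounded i.i.d.\ variables, so $\Pr(\mathcal G)\to1$. On $\mathcal G$ we have $\|\bw_j\|^2\le n+4m\nu q\le2n$. The instance is then valid with $G=\sqrt q$ and $R=2\sqrt n$, and the point $\one_S$ shows that $\OPT\ge\nu qT/2$.

\paragraph{One call advances one step}
Let $0\le j<M$ and let $\bc$ be an $\F_j$-measurable query. We show that the oracle selects some $\bu_l$ with $l>j+1$ with probability $o(1)$, uniformly in $\bc$. We may assume $\bc\ge0$.

All entries of the $\bu_l$ are at most $2m+1$. So if $\sqrt q\|\bc\|_\infty\ge(2m+1)\|\bc\|_1$, no $\bu_l$ is selected. Otherwise $\|\bc\|^2\le(2m+1)\|\bc\|_1^2/\sqrt q$. Selecting $\bu_l$ with $l>j+1$ requires
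\[
\ip{\bc}{\bw_l-\bw_{j+1}}>\nu\|\bc\|_1/M .
\]
Given $\F_j$, the coordinates of $\bw_l-\bw_{j+1}$ are independent and bounded by $2m$ in absolute value. They have mean zero by \eqref{eq:mart}. Hoeffding's inequality bounds the probability by
\[
\exp\Bigl(-\frac{\nu^2\sqrt q}{8m^2M^2(2m+1)}\Bigr),
\]
and a union bound over $l$ proves the assertion.

Fix the algorithm's seed, and define a \emph{reference run} with a counter $\pi$ that starts at $0$. Each call increases $\pi$ by one, \emph{marks} the new value, and is answered from the list truncated after $\bu_{\min\{\pi,M+1\}}$. When $f_t$ is revealed, $\pi$ becomes $\max\{\pi,j(t)\}$. At most $Q$ values are marked.

Until the counter exceeds $j$, this run depends only on $\F_j$. So the query that marks $j+1$, taken to be $0$ if there is none, is $\F_j$-measurable. A union bound over $j<M$ shows that the true run equals the reference run with probability $1-o(1)$.

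\paragraph{Few rounds benefit}
Call round $t$ \emph{lucky} if some value $l\ge j(t)$ is marked before $\bx_t$ is played. Up to that moment only calls can raise the counter above $j(t-1)$. Hence all integers in $(j(t-1),l]$ are marked.

If $M\ge T$, each lucky round accounts for its own $j(t)-j(t-1)\ge M/(2T)$ marks. If $M<T$, then $j(t)$ or $j(t)+1$ is marked, and each step serves at most $2T/M$ rounds. In both cases there are at most $4QT/M\le\nu T$ lucky rounds.

\paragraph{The regret}
On $\mathcal G$, the point $\bx_t$ lies almost surely in the down-closed convex hull of $0$ and the elements selected so far. To see this, note that every sublist containing $0$ defines a valid instance with the same rewards and the same selection rule. There are finitely many sublists, so almost every seed gives feasible plays on all of them. On the sublist consisting of $0$ and the elements selected before $\bx_t$, the run up to $\bx_t$ is unchanged. Feasibility on that instance gives the assertion.

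For $l<j$, the entries of $\bw_l$ on $A_j$ are $0$ if the two steps share a group, and $\nu$ otherwise. So on $\mathcal G$ we have $\ip{\one_{A_j}}{\bu_l}\le4\nu^2q$. For large $q$ the points $\sqrt q\,\mathbf e_i$ satisfy the same bound. Every element of the list earns at most $4\nu q$ in any round. When the two runs agree, the total reward is therefore at most
\[
4\nu^2q\cdot T+4\nu q\cdot\nu T=8\nu^2qT .
\]
When they disagree, it is at most $4\nu qT$. For large $q$, the expected reward given $\mathcal G$ is thus at most $9\nu^2qT$, whereas $\alpha\OPT\ge16\nu^2qT$. Since $GR=2q\sqrt m$ and $m\le3\sqrt{Q/\nu}$, some fixed instance in $\mathcal G$ has expected $\alpha$-regret at least
\[
7\nu^2qT=\frac{7\nu^2}{2\sqrt m}\,GRT\ge2\nu^{9/4}\,\frac{GRT}{Q^{1/4}}.
\]
The theorem follows with $c_\alpha=2(\alpha/32)^{9/4}$. \qed

\end{document}
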